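# Limit of Multi-State Image Restoration by Pixelwise Bit Decomposition for Many Gray Levels and Strong Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a gray-scale image can be restored when each pixel is separately converted into bits and sent through a very noisy Gaussian or binary symmetric channel. The original image is drawn from the $Q$-Ising model on a large square lattice. We work in the limit where its temperature $T$ and the ratio $Q^2/T$ tend to infinity. Let $\kappa$ be the signal-to-noise ratio summed over the bits of one pixel. We prove that, as $\kappa\to0$, the least mean square error over all pixelwise decompositions and all methods of restoration is
$$\frac{T}{4\pi}\Big[\ln\frac1\kappa+\ln\ln\frac1\kappa+\ln(8.536\ldots)+o(1)\Big].$$
The second term is absent from Shannon's bound. The optimum is attained by folding the threshold planes of Tadaki and Inoue into square waves. In the same limit, at any fixed $\kappa$, both their threshold division and raw transmission exceed the optimum by an unbounded factor.

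## I. Introduction

Bayesian image restoration treats a picture as a spin configuration and the received data as a random field acting on it [1,2]. For gray-scale pictures a natural prior is the $Q$-Ising model, whose restoration was studied by Inoue and Carlucci [3]. In these works the data are given and only the receiver is optimized.

Tadaki and Inoue [4] changed the sender as well. They divided each pixel into $Q-1$ bits by thresholds and transmitted the resulting binary planes. In the infinite-range model with $Q=3$ this gave a smaller error than raw transmission at equal degradation. In two dimensions they found numerically that it helps for pictures in which neighboring pixels have close values, and they expected a greater advantage at large $Q$. Threshold division is only one way of turning a pixel into bits. We ask which way is best on the square lattice, and what error it leaves.

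Parts of this question have been studied in other fields. The standard lower bound for a transmitted field compares its rate-distortion function with the channel capacity [5,6]. It allows joint coding of all pixels, so it cannot detect the cost of treating them separately. Reconstruction of fields from randomized one-bit sensors was analyzed in [7], and periodic one-bit quantizers with random phases were proposed by Boufounos [8]. For a single unknown number, Kipnis and Duchi [9] bounded the accuracy of one-bit measurements through the Fisher information. Order-optimal schemes that first locate the number and then refine it are given in [10–12]. Robust Gray codes [13,14] shorten the threshold code of one integer, but they need enough capacity to decode that integer on its own. To our knowledge, the optimal pixelwise error has not been found for a two-dimensional Markov field.

We find this error for many gray levels and strong noise. The main difficulty is the lower bound. A plane may oscillate arbitrarily fast as a function of the gray level, so the Fisher information of the data has no useful bound. Moreover, the pixels are observed without independent measurement noise that could smooth the oscillation. We show that the short-wavelength fluctuations of the image provide the smoothing. In two dimensions their variance is asymptotically equal to the restoration error itself, and this closes the problem.

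The next section formulates the model and states the result. Section III relates the $Q$-Ising image to the Gaussian free field, and Sec. IV solves a variational problem for one plane. The lower bound is proved in Sec. V, and a restoration that attains it is given in Sec. VI. Section VII contains a summary and discussions.

## II. General formulation

### A. Original image and channels

The original image $\xi_i\in\{0,\dots,Q-1\}$ lives on an $L\times L$ torus, with $L$ even and $N=L^2$. Its distribution is
$$P(\{\xi\})\propto\exp\Big[-\frac1{2T}\sum_{(ij)}(\xi_i-\xi_j)^2\Big],\tag{1}$$
where each nearest-neighbor bond is counted once. Thus $T$ is a fixed multiple of the source temperature of [4]. We put $\phi=\xi/\sqrt T$ and $R=Q/\sqrt T$.

A *decomposition* with $n$ planes is any family of functions $f_{ik}:\{0,\dots,Q-1\}\to[-1,1]$, where $i$ is a pixel and $k=1,\dots,n$. It is *binary* if all its values are $\pm1$. Each input $x_{ik}=f_{ik}(\xi_i)$ passes independently through a noisy channel. The Gaussian channel (GC) gives
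$$y=\sqrt\theta\,x+Z,\tag{2}$$
where $Z$ denotes a standard normal variable. The binary symmetric channel (BSC) gives $y=\pm1$ with
$$P(y|x)=\tfrac12\big(1+\sqrt\theta\,xy\big).\tag{3}$$
Bits in $\{0,1\}$ with Gaussian noise of variance $\tau^2$ correspond to $\theta=1/(4\tau^2)$. An error rate $p$ corresponds to $\theta=(1-2p)^2$. The total signal-to-noise ratio per pixel is $\kappa=n\theta$.

Both methods of [4] are decompositions with $n=Q-1$. *Threshold division* has $f_{ik}(a)=1$ for $a\ge k$ and $-1$ otherwise. By *raw transmission* we mean $f_{ik}(a)=2a/(Q-1)-1$. In the GC this is equivalent to observing $\xi_i$ with noise variance $(Q-1)\tau^2$, which is the condition of equal degradation used in [4].

### B. Estimation and mean square error

The receiver knows the prior, the channel and the decomposition. The best estimate is the posterior mean, and its error is
$$H=\frac1N\sum_i\mathbb E\big(\xi_i-\mathbb E[\xi_i|y]\big)^2.\tag{4}$$
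Rounding the estimate to an integer, as in [4], changes $\sqrt H$ by at most $1/2$ and affects none of our results.

By the *many-level limit* we mean any sequence of parameters with
$$T\to\infty,\qquad R\to\infty,\qquad L\ge R^2,\qquad n\theta=\kappa\ \text{ fixed}.\tag{5}$$
This includes taking the thermodynamic limit first. The condition $R\to\infty$ says that neighboring pixels are close compared with the full gray range. The number of planes is arbitrary; for example, it may be $1$ or $Q-1$.

### C. Method of folded threshold division

Define
$$\gamma=\max_{\omega>0}\ \frac{8\omega^2}{\pi^2}\sum_{r=1,3,5,\dots}e^{-r^2\omega^2}=0.29829\ldots,\tag{6}$$
and let $\lambda=\pi/\omega\simeq3.146$ at the maximum. For small $\kappa$ put
$$D=\frac1{4\pi}\Big[\ln\frac1\kappa+\ln\ln\frac1\kappa+\ln\frac8{\pi\gamma}\Big],\qquad s=\frac{\gamma\kappa}{D}.\tag{7}$$
The sender proceeds as follows. All random choices are independent and known to the receiver.

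1. Set $\omega_0=\pi/(\lambda\sqrt D)$ and $\omega_j=2^{-j}/D$ for $1\le j\le j_*$, where $j_*\ge1$ is the first index with $\omega_{j_*}R\le\pi$.
2. Assign each pair $(i,k)$ to class $j\ge1$ with probability $\omega_j$, and to class $0$ with the remaining probability $p_0\ge1-1/D$.
3. Choose a phase $U_{ik}$ uniformly in $[0,2\pi)$. For a pair of class $j$, send
$$x_{ik}=\operatorname{sgn}\cos(\omega_j\phi_i+U_{ik}).\tag{8}$$

The bit (8) is the parity of equally spaced threshold bits, so we call this *folded threshold division*.

**Theorem.** *For either channel there are $\kappa_0>0$ and a function $\epsilon(\kappa)$, tending to $0$ as $\kappa\to0$, such that the following hold in the many-level limit (5).*

*(a) If $\kappa<\kappa_0$, every sequence of decompositions satisfies $\liminf H/T\ge D-\epsilon(\kappa)$.*

*(b) If $\kappa<\kappa_0$, folded threshold division satisfies $\limsup H/T\le D+\epsilon(\kappa)$. This holds on average over its random choices, and hence for suitable fixed choices.*

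*(c) For every $\kappa>0$, both threshold division and raw transmission have $H/T\to\infty$. There are binary decompositions with the same $Q-1$ planes and the same channel for which $H/T$ stays bounded.*

Below, arrows refer to the limit (5) unless stated otherwise, while $o(\cdot)$ always refers to $\kappa\to0$. Constants $C$ are absolute, and $C_p$ depends only on $p$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. Also $\|\nabla v\|^2=\sum_{(ij)}(v_i-v_j)^2=\langle v,-\Delta v\rangle$.

## III. Analysis of the many-level limit

The *free field* in a square is the Gaussian field with density proportional to $e^{-\|\nabla\eta\|^2/2}$ and zero boundary values. We use standard facts about its Green function [15]. At distance $r$ from the boundary its variance is at least $(2\pi)^{-1}\ln r-C$. As centered squares grow, its differences converge to those of the free field on $\mathbb Z^2$, whose expectation we denote by $\mathbb E_0$.

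Put $\nu(q)=4-2\cos q_1-2\cos q_2$, and let $\int_q$ be the average over $[-\pi,\pi]^2$. For finitely supported $v$ with zero sum, $\mathbb E_0\langle v,\phi\rangle^2=\int_q|\hat v|^2/\nu$. In particular,
$$\tfrac12\mathbb E_0(\phi_i-\phi_0)^2=\frac1{2\pi}\ln(1+|i|)+O(1).\tag{9}$$
With $\mathbf K$ the complete elliptic integral as a function of its modulus, we also have
$$W(s):=\int_q\frac1{s+\nu}=\frac{2\,\mathbf K\big(4/(4+s)\big)}{\pi(4+s)}=\frac1{4\pi}\ln\frac{32}s+o(1)=D+o(1).\tag{10}$$
The last equality is the reason for the definition (7).

The first lemma holds for all $Q$ and $T$.

**Lemma 1.** *Let $a,b$ be probability weights on the torus with $\|a\|^2,\|b\|^2\le\alpha$ and $\sum_i(a_i+b_i)|i|^2\le\rho^2$. Then $\|\langle a-b,\phi\rangle\|_p\le C_p\sqrt{\ln(2+\alpha\rho^2)}$.*

*Proof.* Gaussian domination [16] holds on an even torus for the interaction (1) with any common single-site measure of bounded support. It states that, for $\sum_iv_i=0$,
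$$\mathbb E e^{\langle v,\phi\rangle}\le\exp\Big[\frac1{2N}\sum_{q\ne0}\frac{|\hat v(q)|^2}{\nu(q)}\Big].\tag{11}$$
Thus $\langle v,\phi\rangle$ is sub-Gaussian, and it suffices to bound the exponent for $v=a-b$. We have $\nu\ge4|q|^2/\pi^2$ and $|\hat v|\le2\min(1,\rho|q|)$. At most $CNr^2$ nonzero momenta satisfy $|q|\le r$. Summing over dyadic shells, the region $|q|\le\sqrt\alpha$ contributes at most $C\ln(2+\alpha\rho^2)$. The remaining region contributes at most $C$ by Parseval's identity. ∎

**Lemma 2.** *Fix $\Lambda=\{1,\dots,M-1\}^2$, and let $h$ be the harmonic extension of $\phi$ from outside $\Lambda$. In the limit (5) there is a coupling with a free field $\eta$ in $\Lambda$, independent of the pixels outside $\Lambda$, such that*
$$\mathbb P\big(\xi_i=\lfloor\sqrt T(h_i+\eta_i)\rfloor\ \text{for all }i\in\Lambda\big)\to1.\tag{12}$$
*Moreover, any finite family of differences $\phi_i-\phi_0$ converges, in law and with all moments, to that of the free field on $\mathbb Z^2$.*

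*Proof.* We first show that $\mathbb P(\phi_0\le K)\to0$ for each $K$. The weight (1) satisfies the FKG lattice condition [17]. The variable $\phi_0$ is therefore stochastically lowered by setting all pixels outside a fixed centered square to zero. It is lowered again by dropping the constraint $\xi_i\ge0$ at all sites $i\ne0$ of the square.

By Riemann sums, the resulting field converges to the free field in the square conditioned on $\eta_0\ge0$. Hence $\limsup\mathbb P(\phi_0\le K)\le\mathbb P(|\eta_0|\le K)$. The right side tends to zero as the square grows. The symmetry $\xi\mapsto Q-1-\xi$ treats the upper end of the gray range.

By translation invariance and the maximum principle, the distance of $h$ from both ends of the range tends to infinity in probability. Given the outside pixels, $\phi-h$ has weight $e^{-\|\nabla(\phi-h)\|^2/2}$ on a shifted lattice of mesh $T^{-1/2}$, cut off at those ends. Riemann sums converge uniformly in the shift. The conditional law of $\xi$ in $\Lambda$ therefore approaches that of $\lfloor\sqrt T(h+\eta)\rfloor$ in total variation, which gives (12).

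Finally, let $v$ have finite support and zero sum, and put $\sigma^2=\mathbb E_0\langle v,\phi\rangle^2$. By (11), every limit law of $\langle v,\phi\rangle$ has second moment at most $\sigma^2$. By (12), applied to a large centered square, this law is a convolution in which one factor is a centered Gaussian of variance arbitrarily close to $\sigma^2$. It must therefore be $\mathcal N(0,\sigma^2)$. Since $v$ is arbitrary, the differences converge jointly. Equation (11) gives convergence of moments. ∎

## IV. Analysis of a single plane

Write $G_tf(x)=\mathbb Ef(x+\sqrt tZ)$. The slope of $G_tf$ is the response of a plane $f$ to a shift of a gray level that fluctuates with variance $t$. By Fourier series, the mean of $[(G_1f)']^2$ for $f(x)=\operatorname{sgn}\cos\omega x$ is the quantity maximized in (6). We show that no other plane has a larger mean.

The proof turns the problem into one about a chain of alternating charges. Convexity arguments for such chains appear in [18,19]. Our Gaussian interaction is not convex at short distances, so we first exclude short gaps.

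**Lemma 3.** *For every measurable $f:\mathbb R\to[-1,1]$ and every interval $I$,*
$$\int_I[(G_1f)']^2\le\gamma|I|+C.\tag{13}$$
*Consequently, if $X$ is Gaussian with variance $\sigma^2$, then*
$$\mathbb E\,[(G_tf)'(X)]^2\le\frac1t\Big(\gamma+\frac{C\sqrt t}\sigma\Big).\tag{14}$$

*Proof.* Inequality (14) follows by rescaling and integrating (13) over the superlevel sets of the Gaussian density.

For (13), note that $|(G_1f)'|\le1$. Replacing $f$ by the periodic extension of $f|_I$ changes the integral by at most $C$, because the Gaussian kernel decays rapidly. It thus suffices to prove
$$\mathcal E(f):=\int_0^A[(G_1f)']^2\le\gamma A$$
for functions of sufficiently large period $A$.

We have $\mathcal E(f)=\langle f,-(G_2f)''\rangle$. This functional is weakly continuous, so it has a maximizer, and its maximum is positive. The first variation gives $f=\operatorname{sgn}[-(G_2f)'']$ wherever the bracket is nonzero. The bracket is analytic and not identically zero. Hence $f=\pm1$, with a finite, even number of jumps in each period.

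Denote the jump positions by $2z_k$. Put $d_k=z_{k+1}-z_k$ and $g(z)=e^{-z^2}$. Integration of products of Gaussians gives
$$\mathcal E=\frac2{\sqrt\pi}\,\Sigma,\qquad\Sigma=\sum_k\Big[1+2\sum_{j\ge1}(-1)^jg(z_{k+j}-z_k)\Big],\tag{15}$$
where $k$ runs over one period and $\sum_kd_k=A/2$.

*Every gap exceeds $1/2$.* Suppose that $d=z_1-z_0\le1/2$. Let $V(z)=\sum_{k\in\mathbb Z}(-1)^kg(z-z_k)$, and let $g_A$ be the periodization of $g$ with period $A/2$. Move $z_0$ to $z_0-t$ and $z_1$ to $z_1+t$ in every period. At $t=0$,
$$\tfrac12\frac{d^2\Sigma}{dt^2}=V''(z_0)-V''(z_1)-2g_A''(0)-2g_A''(d).$$
Since $V=\pm\frac12g'*f(2\,\cdot)$, we have $|V'''|\le\frac12\int|g''''|$. The odd function $g'''=(12z-8z^3)g$ has its extrema at $z^2=(3\mp\sqrt6)/2$, with absolute values below $3.91$ and $1.07$. Therefore $|V'''|\le2(3.91+1.07)<10$, and $V''(z_0)-V''(z_1)\ge-5$.

On the other hand, $-2g''(0)-2g''(d)\ge4+2e^{-1/4}>5.5$. For large $A$ the second derivative is positive, contradicting maximality.

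*Comparison with equal gaps.* Define
$$\vartheta(d)=1+2\sum_{j\ge1}(-1)^jg(jd),\qquad\vartheta_+(d)=1-2g(d)+2\sum_{j=2,4,\dots}g(jd).$$
Thus $\vartheta\le\vartheta_+$ and $\vartheta\le1$. We need two facts about $\vartheta_+$. Both use the convexity of $g$ on $[1,\infty)$.

First, $\vartheta_+(d)\le0.45\,d$ on $[0.5,1.1]$. Since $-2g'\le1.72$, the function $\vartheta_+$ is bounded there by the convex function
$$1-2e^{-1/4}+1.72\,(d-0.5)+2\sum_{j=2,4,\dots}g(jd).$$
Its values at the endpoints are below $0.216$ and $0.491$, while those of $0.45\,d$ are $0.225$ and $0.495$.

Second, $\vartheta_+$ is concave on $[1.1,\infty)$, because there
$$\sum_{j=2,4,\dots}\frac{j^2g''(jd)}{g''(d)}\le\frac{4d^2}{4d^2-2}\sum_{j=2,4,\dots}j^4e^{-(j^2-1)d^2}\le1.71\times0.43<1.$$

Let $\mu$ be the maximum of $\vartheta(d)/d$ on $[1.1,\infty)$. Taking $d=1.5$ shows that $\mu>0.52$. The maximum is therefore attained at some $d_*>1.1$, where $\vartheta(d_*)=\mu d_*$ and $\vartheta'(d_*)=\mu$.

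Let $l$ be the tangent line at $d_*$ to $\vartheta-\vartheta_+=-2\sum_{j=3,5,\dots}g(jd)$. Its value at $d_*$ is negative and its slope lies in $(0,10^{-3})$, so $l(d)\le10^{-3}d$ for $d>0$. It follows that
$$\vartheta_+(d)+l(d)\le\mu d\qquad(d\ge0.5).$$
On $[0.5,1.1]$ this comes from the first fact. On $[1.1,\infty)$ the left side is concave and tangent to $\mu d$ at $d_*$.

Now return to (15). For even $j$, use Jensen's inequality
$$g(d_k+\dots+d_{k+j-1})\le\frac1j\sum_{r=0}^{j-1}g(jd_{k+r}).$$
For odd $j\ge3$, bound $g$ below by its tangent at $jd_*$. All arguments are at least $1$, so both steps are valid. Summing over $k$ gives
$$\Sigma\le\sum_k[\vartheta_+(d_k)+l(d_k)]\le\mu A/2.$$
Thus $\mathcal E/A\le\mu/\sqrt\pi$. By (15), $\mu/\sqrt\pi$ is the mean of $[(G_1f)']^2$ for the square wave of half-period $2d_*$, so it is at most $\gamma$. ∎

## V. Lower bound for all decompositions

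### A. Fisher information with additional data

We shall bound the Fisher information of most of the data, but only the mutual information of the rest. The next lemma combines the two. It is derived from the entropic form of the van Trees inequality due to Efroimovich [20], following the proof by the logarithmic Sobolev inequality in [21].

**Lemma 4.** *Let $X$ be a random vector of finite variance, and let $Y,Y'$ take finitely many values. Suppose that the joint density $\varrho(x,y)$ of $(X,Y)$ is smooth and positive. Suppose also that, as matrices,*
$$\mathbb E[\nabla_x\ln\varrho\,(\nabla_x\ln\varrho)^{\mathsf T}]\le B,\qquad B\ge s\,\mathrm{Id}.$$
*Then every estimate $\hat X(Y,Y')$ satisfies*
$$\mathbb E\|X-\hat X\|^2\ge\operatorname{tr}B^{-1}-\frac2s\,I(X;Y'|Y).\tag{16}$$

*Proof.* Let $\Gamma$ be the second-moment matrix of $B^{1/2}(X-\hat X)$, and let $\mu_1,\dots,\mu_r$ be its eigenvalues below $1$. Split $B^{1/2}X=(X_1,X_2)$, where $X_1$ is the component along the corresponding eigenvectors.

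The Stam–Gross inequality [21,22] states that a density on $\mathbb R^r$ whose Fisher information matrix has trace $J$ has entropy $\mathcal H\ge\frac r2\ln(2\pi e)+\frac12(r-J)$. For the law of $X_1$ given $(X_2,Y)$, the average of $J$ is at most $r$. Hence
$$\mathcal H(X_1|Y)\ge\mathcal H(X_1|X_2,Y)\ge\frac r2\ln(2\pi e).$$
Since Gaussians maximize entropy, $\mathcal H(X_1|Y,Y')\le\frac12\sum_j\ln(2\pi e\mu_j)$. Subtraction gives
$$\sum_j(1-\mu_j)\le\sum_j\ln(1/\mu_j)\le2I(X;Y'|Y).$$
Finally, $\mathbb E\|X-\hat X\|^2=\operatorname{tr}B^{-1}\Gamma\ge\operatorname{tr}B^{-1}-s^{-1}\sum_j(1-\mu_j)$. ∎

### B. The free field in the binary symmetric channel

**Proposition.** *For small $\kappa$ there is $M=M(\kappa)$ with the following property. Let $\eta$ be the free field in $\Lambda=\{1,\dots,M-1\}^2$. Send $f_{ik}(\eta_i)$ through the BSC, where the $f_{ik}:\mathbb R\to[-1,1]$ are measurable and $n\theta=\kappa$. Then every estimate $\hat\eta$ satisfies*
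$$\mathbb E\|\eta-\hat\eta\|^2\ge M^2\big(D-o(1)\big),\tag{17}$$
*uniformly in $n$ and in the functions $f_{ik}$.*

*Proof.* Set
$$\ell=\lfloor\kappa^{-1/2}D^{-3}\rfloor,\qquad w=\lfloor\kappa^{-1/2}D^{-5}\rfloor,\qquad\delta=\kappa\ell^2\le D^{-6}.$$
Take $M$ to be a sufficiently large multiple of $\ell$. Divide $\Lambda$ into cells by a grid of horizontal and vertical lines with spacing $\ell$.

Let $\Pi$ denote harmonic extension from the grid. It is an orthogonal projection for the form $\|\nabla v\|^2$. The coarse field $\eta^c=\Pi\eta$ and the fine field $\eta^f=\eta-\Pi\eta$ are independent, and $\eta^f$ consists of independent free fields in the cells.

Call a pixel *good* if it is at distance at least $w$ from the grid and at least $\sqrt M$ from the boundary of $\Lambda$. At most $CD^{-2}M^2$ pixels are not good. At a good pixel,
$$t_i:=\operatorname{Var}\eta^f_i\ge\frac1{2\pi}\ln w-C=(1-o(1))D.$$
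Also, $\operatorname{Var}\eta^c_i$ tends to infinity with $M$, uniformly over good pixels. Let $Y$ be the outputs of the good pixels, and let $Y'$ be the other outputs.

*Information in one cell.* Fix $\eta^c$, and let $v$ be harmonic off the grid. Label the good pairs $(i,k)$ of a cell by $a$. Relative to uniform random signs, their outputs have density
$$\varrho(y)=\mathbb E_{\eta^f}\prod_a\big(1+\sqrt\theta\,x_ay_a\big).$$
Let $\dot\varrho$ be its derivative when $\eta^c$ moves in the direction $v$.

Put $\alpha_i=\min\{1,\operatorname{dist}(i,\text{grid})/w\}$. Since $\alpha=1$ at good pixels, moving $\eta^c$ along $v$ has the same effect as moving $\eta^f$ along $\alpha v$. The score of the latter shift is a centered Gaussian $S$. Its variance $\sigma^2$ is the part of $\|\nabla(\alpha v)\|^2$ belonging to the cell. Therefore
$$\dot\varrho=\sum_{A\ne\emptyset}\theta^{|A|/2}\,\mathbb E_{\eta^f}\Big[S\prod_{a\in A}x_a\Big]\prod_{a\in A}y_a .$$
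Each expectation has absolute value at most $\sigma$. The squared coefficients with $|A|=1$ sum to
$$J_1=\theta\sum_{a=(i,k)}v_i^2\,[(G_{t_i}f_{ik})'(\eta_i^c)]^2 .$$
There are at most $n\ell^2$ labels, so $\sum_{|A|\ge2}(3\theta)^{|A|}\le e^{3\delta}-1-3\delta\le C\delta^2$.

Bonami's inequality [23] states that $\|\sum_Ac_A\prod_{a\in A}y_a\|_4^2\le\sum_A3^{|A|}c_A^2$ for uniform signs. Together with orthogonality, it gives
$$\|\dot\varrho\|_2^2\le J_1+C\delta^2\sigma^2,\qquad\|\dot\varrho\|_4^2\le3J_1+C\delta^2\sigma^2.$$
By Jensen's inequality, the uniform average of $\varrho^{-1}$ is at least $1$, and that of $\varrho^{-2}$ is at most $[(1+\theta)/(1-\theta)^2]^{n\ell^2}\le1+C\delta$. Thus $\|\varrho^{-1}-1\|_2\le C\sqrt\delta$. The Fisher information of the cell is the uniform average of $\dot\varrho^2/\varrho$, so it is at most
$$\|\dot\varrho\|_2^2+\|\dot\varrho\|_4^2\,\|\varrho^{-1}-1\|_2\le(1+C\sqrt\delta)J_1+C\delta^2\sigma^2.$$

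*Sum over cells.* The cells are independent given $\eta^c$, so their informations add. The variances $\sigma^2$ add up to
$$\|\nabla(\alpha v)\|^2=\langle\nabla v,\nabla(\alpha^2v)\rangle+\sum_{(ij)}v_iv_j(\alpha_i-\alpha_j)^2\le\frac{2\|v\|^2}{w^2}.$$
The first term vanishes because $v$ is harmonic wherever $\alpha\ne0$. We average $J_1$ over $\eta^c$ using (14), with $M$ large. Since $\delta^2/w^2\le C\kappa/D^2=o(s)$, the mean Fisher information of $Y$ in the direction $v$ satisfies
$$\bar J(v)\le(1+o(1))\,s\,\|v\|^2.\tag{18}$$

*An auxiliary field.* Put $X=\eta^c+\tilde\eta^f$, where $\tilde\eta^f$ is an independent copy of $\eta^f$. Then $X$ is a free field, and the law of the data given $X$ depends only on $\Pi X=\eta^c$. The likelihood of $Y$ is a Gaussian convolution, so it is smooth and positive. The prior score and the likelihood score are uncorrelated. The information matrix in Lemma 4 therefore has the quadratic form $\|\nabla v\|^2+\bar J(\Pi v)$.

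A function $u$ that vanishes on the grid satisfies $\|u\|^2\le\ell^2\|\nabla u\|^2$. Applying this to $v-\Pi v$ gives
$$\|\Pi v\|^2\le(1+D^{-1})\|v\|^2+(1+D)\ell^2\|\nabla v\|^2.$$
By (18), we may take $B=(1+C\delta)(-\Delta+s')$ with $s\le s'=(1+o(1))s$. As $M$ grows, $M^{-2}\operatorname{tr}(-\Delta+s')^{-1}$ converges to $W(s')=D+o(1)$.

Given its input, each output has entropy at least $\ln2-\theta$. Hence $I(X;Y'|Y)\le C\kappa D^{-2}M^2=o(s)M^2$. Lemma 4 now yields
$$\tilde E:=\mathbb E\|X-\hat\eta\|^2\ge M^2\big(D-o(1)\big).\tag{19}$$

*Return to the original field.* Let $b=\mathbb E[\eta^f|\eta^c,Y,Y']$. A law with mean $b$ has relative entropy at least $\frac12\|\nabla b\|^2$ with respect to the Gaussian law of $\eta^f$. Therefore
$$\mathbb E\|b\|^2\le2\ell^2I(\eta^f;Y,Y'|\eta^c)\le2\delta M^2.$$
Since $\tilde E=\mathbb E\|\eta^c-\hat\eta\|^2+\mathbb E\|\eta^f\|^2$, we obtain
$$\mathbb E\|\eta-\hat\eta\|^2=\tilde E+2\mathbb E\langle b,\eta^c-\hat\eta\rangle\ge(1-\sqrt\delta)\tilde E-2\sqrt\delta M^2.$$
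As $D\sqrt\delta=o(1)$, (19) implies (17). ∎

### C. The Gaussian channel and the $Q$-Ising image

We use a simple stability property. For fixed $M$, a lower bound valid for all estimates of $\eta$ survives a change of the data on an event of vanishing probability. It also survives replacement of the target by $\eta'$, if $\eta'-\eta\to0$ in probability.

To see this, let $[\cdot]$ truncate each coordinate to $[-K,K]$. The error $\|\hat\eta-\eta'\|$ is at least the bounded quantity $\|[\hat\eta]-[\eta']\|$. The two changes have a vanishing effect on the mean square of this quantity. Moreover,
$$\|[\hat\eta]-[\eta]\|\ge\|[\hat\eta]-\eta\|-\|\eta-[\eta]\|,$$
and the last term is arbitrarily small in $L^2$ for large $K$.

To treat the GC, send each input $r$ times through a BSC with parameter $\theta/r$. This leaves $\kappa$ unchanged. Divide the sum of the outputs by $\sqrt r$, and add a uniform variable on $[-r^{-1/2},r^{-1/2}]$. As $r\to\infty$, the local limit theorem for the binomial law shows that the result converges in total variation to (2), uniformly in $|x|\le1$. Since (17) is uniform in the number of planes, it also holds for the GC.

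Now take the $Q$-Ising image, and reveal all pixels outside $\Lambda$ to the receiver. This can only reduce the error, and it makes the outside data irrelevant. Extend $f_{ik}$ by zero outside the gray range. By Lemma 2, up to the two changes above, the receiver must estimate $\eta$ from the planes
$$x\mapsto f_{ik}\big(\lfloor\sqrt T(h_i+x)\rfloor\big).$$
The Proposition applies for every $h$. The resulting bound is uniform over decompositions and over translates of $\Lambda$. Averaging over the translates proves part (a) of the Theorem. ∎

### D. Threshold division and raw transmission

Both methods satisfy
$$\frac1n\sum_k\big(f_{ik}(a)-f_{ik}(b)\big)^2\le\frac{4|a-b|}{Q-1}.$$
Here $\theta=\kappa/(Q-1)\to0$. In either channel, the outputs for inputs $x$ and $x'$ then have relative entropy at most $C\theta(x-x')^2$.

Fix any $M$. Compare the outputs in $\Lambda$ for the image $\xi$ with those for the image $\lfloor\sqrt Th\rfloor$, which depends only on the outside pixels. Given $\xi$, their relative entropy is at most
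$$\frac{C\kappa}Q\sum_{i\in\Lambda}\big|\xi_i-\lfloor\sqrt Th_i\rfloor\big|.$$
This tends to zero in probability, by (12) and $R\to\infty$. By Pinsker's inequality, the data can be made independent of $\eta$ by a change on an event of vanishing probability. Thus $\liminf H/T$ is at least the average variance of $\eta$ in $\Lambda$. That average diverges with $M$, which proves the first assertion of part (c). ∎

## VI. Restoration from the folded planes

The random construction is translation invariant, so it suffices to estimate $\phi_0$. We first locate the gray level roughly and then make one linear correction, a scheme familiar from scalar estimation [9,10].

Consider the Wiener filter with Fourier transform $s/(s+\nu)$. It is the law of a random walk at a geometric time, so its weights $a_i$ are nonnegative, sum to one and decay exponentially. With $m=\sum_ia_i\phi_i$, it has
$$\sum_ia_i|i|^2=\frac4s,\qquad\|a\|^2=\int_q\frac{s^2}{(s+\nu)^2},\qquad\mathbb E_0(m-\phi_0)^2=\int_q\frac\nu{(s+\nu)^2}.$$
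Truncating it far away and normalizing, we obtain finitely supported weights, depending only on $\kappa$, such that
$$\|a\|^2\le Cs,\qquad\sum_ia_i|i|^2\le\frac Cs,\qquad\mathbb E_0(m-\phi_0)^2+\frac{\|a\|^2}s\le W(s)+o(1).\tag{20}$$
From now on, $a$ and $m$ refer to these weights.

### A. Rough estimate

For $1\le j\le j_*$, take a centered square $B_j$ with $1\le\kappa\omega_j^3|B_j|\le9$. The largest has side at most $C\kappa^{-1/2}R^{3/2}$ for large $R$, so it eventually fits in the torus. Define
$$A_j=\frac\pi{2\sqrt\theta\,n\omega_j|B_j|}\sum_{i\in B_j}\ \sum_{k:\ \text{class }j}y_{ik}\,e^{-\mathrm iU_{ik}}.$$
For uniform $U$ we have $\mathbb E[e^{-\mathrm iU}\operatorname{sgn}\cos(t+U)]=\frac2\pi e^{\mathrm it}$. Given the image, the mean of $A_j$ is therefore the average of $e^{\mathrm i\omega_j\phi_i}$ over $B_j$.

Rosenthal's inequality [24] states that, for independent centered variables and $p\ge2$,
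$$\Big\|\sum X_r\Big\|_p\le C_p\Big[\Big(\sum\mathbb E|X_r|^2\Big)^{1/2}+\Big(\sum\mathbb E|X_r|^p\Big)^{1/p}\Big].$$
Including the class indicators, our sum has $n|B_j|$ conditionally independent terms, each with $p$th moment at most $C_p\omega_j$. Also $n\omega_j|B_j|\ge1$. The fluctuation of $A_j$ thus has $L^p$ norm at most $C_p(\kappa\omega_j|B_j|)^{-1/2}\le C_p\omega_j$.

Let a bar denote the average over $B_j$. The conditional mean of $A_j$ differs from $e^{\mathrm i\omega_jm}$ by at most
$$\omega_j|\bar\phi-m|+\tfrac12\omega_j^2\,\overline{(\phi-m)^2}.$$
Lemma 1 with $\alpha=Cs$ and $\rho^2=C|B_j|$ gives $\|\bar\phi-m\|_p\le C_p\sqrt{j+\ln D}$. With $\alpha=1$, it gives $\|\phi_i-m\|_{2p}^2\le C_p(D+j)$ for $i\in B_j$. Since $\omega_j(D+j)\le C$, we conclude that
$$\|A_j-e^{\mathrm i\omega_jm}\|_p\le C_p\,\omega_j\sqrt{j+\ln D}.\tag{21}$$

Let $u$ be the smallest minimizer on $[0,R]$ of
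$$\Omega(u)=\max_{1\le j\le j_*}\frac{|A_j-e^{\mathrm i\omega_ju}|}{\sqrt{\omega_1\omega_j}},$$
and put $\beta=m-u$. Bounding the maximum by the sum and using (21) gives $\|\Omega(m)\|_p\le C_p\sqrt{\ln D}$. Since $m\in[0,R]$, we have $|e^{\mathrm i\omega_j\beta}-1|\le2\Omega(m)\sqrt{\omega_1\omega_j}$ for every $j$.

Take the first $j\ge1$ with $\omega_j|\beta|\le\pi$; it exists because $|\beta|\le R$. For this $j$ we obtain $\omega_j\beta^2\le\pi^2\omega_1\Omega(m)^2$. If $j=1$, then $|\beta|\le\pi\Omega(m)$. Otherwise $\omega_j|\beta|>\pi/2$, and $|\beta|\le2\pi\omega_1\Omega(m)^2$. Hence, uniformly in the gray range,
$$\|\beta\|_p\le C_p\sqrt{\ln D}.\tag{22}$$

### B. Correction

Put $F(x)=\operatorname{sgn}\cos(\pi x/\lambda)$ and $\Phi=(G_1F)'$, so that $\Phi^2$ has mean $\gamma$. A plane of class $0$ sends $F(\phi_i/\sqrt D+V_{ik})$, where $V_{ik}=\lambda U_{ik}/\pi$ is uniform over a period. Our estimate is
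$$\hat\phi_0=u+\frac{\sqrt D}{\gamma\sqrt\theta\,np_0}\sum_ia_i\sum_{k:\ \text{class }0}y_{ik}\,\Phi\big(u/\sqrt D+V_{ik}\big).\tag{23}$$
To analyze it, define
$$\psi(x)=\gamma^{-1}\mathbb E_V[F(x+V)\Phi(V)],\qquad\chi(x)=\psi(x)-x.$$
The function $\psi$ is smooth, periodic and odd, and $\mathbb E\psi'(Z)=\gamma^{-1}\mathbb E_V\Phi(V)^2=1$. Thus
$$\mathbb E\chi(Z)=\mathbb E\chi'(Z)=\mathbb E\chi''(Z)=0.\tag{24}$$

Condition on the image, on all classes, and on the phases and outputs of the classes $j\ge1$. This fixes $u$ and the number $n_i$ of class-$0$ planes at each pixel. The terms $y_{ik}\Phi$ in (23) are then independent, with second moment at most $(1+\theta)\gamma$. The expected conditional variance of $\hat\phi_0$ is therefore at most
$$\frac{1+\theta}{p_0}\,\frac{\|a\|^2}s=\frac{\|a\|^2}s+o(1).\tag{25}$$
Its conditional mean is $m+\rho_1+\rho_2$, where
$$\rho_1=\sqrt D\sum_ia_i\,\chi\Big(\frac{\phi_i-u}{\sqrt D}\Big),\qquad\rho_2=\sqrt D\sum_ia_i\Big(\frac{n_i}{np_0}-1\Big)\psi\Big(\frac{\phi_i-u}{\sqrt D}\Big).$$

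Expand $\psi$ in its absolutely convergent Fourier series. In each term of $\rho_2$, the variable $u$ then enters only through a common factor of modulus one. The variables $n_i/(np_0)-1$ are centered, have bounded variance, and are independent of each other and of the image. Hence
$$\|\rho_2\|_2\le C\sqrt D\,\|a\|\le C\sqrt\kappa.\tag{26}$$

### C. The nonlinear remainder

Put $\zeta_i=(\phi_i-m)/\sqrt D$ and $S_r=\sum_ia_i\chi^{(r)}(\zeta_i)$. Taylor's formula gives
$$|\rho_1|\le\sqrt D\,|S_0|+|\beta S_1|+\frac{\beta^2|S_2|}{2\sqrt D}+\frac{C|\beta|^3}D.\tag{27}$$
Each $S_r$ depends on finitely many differences of $\phi$. By Lemma 2, $\mathbb ES_r^2\to\mathbb E_0S_r^2$. We claim that
$$\mathbb E_0S_r^2\le CD^{r-3}\qquad(r=0,1,2).\tag{28}$$

By (9) and (10),
$$c(i):=D-\tfrac12\mathbb E_0(\phi_i-\phi_0)^2=-\frac1{4\pi}\ln\big[s(1+|i|)^2\big]+O(1).$$
Draw $i$ and $j$ independently with weights $a$. By (20), the variable $s(1+|i-j|)^2$ has mean at most $C$. Each value of $i-j$ has probability at most $\|a\|^2\le Cs$, so this variable is below $t$ with probability at most $Ct$. Every fixed moment of $c(i-j)$ is therefore bounded, uniformly in $\kappa$.

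With $\bar c(i)=\sum_ja_jc(i-j)$, we have
$$D\,\mathbb E_0\zeta_i\zeta_j=c(i-j)-\bar c(i)-\bar c(j)+\sum_ka_k\bar c(k),\qquad c(0)=D.$$
Thus $(\zeta_i,\zeta_j)$ has covariance matrix $\mathrm{Id}+K^{ij}/D$, where the $2\times2$ matrices $K^{ij}$ satisfy $\sum_{ij}a_ia_j\|K^{ij}\|^4\le C$.

Interpolate along the covariances $\mathrm{Id}+tK^{ij}/D$ for $0\le t\le1$. Each $t$-derivative of the Gaussian mean of $\chi^{(r)}(x_1)\chi^{(r)}(x_2)$ inserts the operator $(2D)^{-1}\sum_{p,q=1}^2K^{ij}_{pq}\partial_p\partial_q$. At $t=0$ the means factorize. In every derivative of order less than $3-r$, one of the two factors is the mean of $\chi$, $\chi'$ or $\chi''$, which vanishes by (24).

The function $\chi$ grows linearly and all its derivatives are bounded. The Taylor remainder of order $3-r$ is therefore at most $CD^{r-3}(1+\|K^{ij}\|)^4$. Summing with the weights $a_ia_j$ proves (28).

Since $S_1$ and $S_2$ are bounded, (28) also gives $\limsup\|S_1\|_3\le CD^{-2/3}$ and $\limsup\|S_2\|_3\le CD^{-1/3}$. We apply Hölder's inequality in (27) and use (22) to obtain
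$$\limsup\|\rho_1\|_2\le C(\ln D)^{3/2}D^{-2/3}=o(D^{-1/2}).$$
By Lemma 2 and (20), $\lim\|m-\phi_0\|_2\le C\sqrt D$. Together with (26), this shows that $\rho_1+\rho_2$ changes the mean square error by $o(1)$. Combining (10), (20) and (25), we find
$$\limsup\mathbb E(\hat\phi_0-\phi_0)^2\le\mathbb E_0(m-\phi_0)^2+\frac{\|a\|^2}s+o(1)\le D+o(1).$$
The posterior mean does at least as well, which proves part (b).

For $\kappa\ge\kappa_0$, the sender uses the planes designed for $\kappa_0/2$, and the receiver adds noise to reduce $\kappa$ to that value. Part (b) with $n=Q-1$ thus gives the second assertion of (c) for every $\kappa$. This completes the proof of the Theorem. ∎

## VII. Summary and discussions

We optimized the decomposition and the restoration together for the two-dimensional $Q$-Ising image, in the many-level limit and for strong noise. The best pixelwise decomposition has the error $W(s)$ of a Wiener filter with effective signal-to-noise ratio $s=\gamma\kappa/D$. The factor $1/D$ arises because the unresolved part of the image blurs every plane. The result depends on the number of planes and on the channel only through $\kappa$.

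It is useful to compare this with Shannon's bound for the free field [5]. Reverse water-filling at level $1/t$, for small $t$, gives rate $(1+o(1))\,t/(8\pi)$ and distortion $(4\pi)^{-1}\ln(32e/t)+o(1)$. The capacity per pixel is $(1+o(1))\,\kappa/2$. For a large error $H=TD$, that bound and our Theorem therefore require, respectively,
$$\kappa\sim\frac{8e}\pi\,e^{-4\pi D}\qquad\text{and}\qquad\kappa\sim\frac{32}\gamma\,D\,e^{-4\pi D}.$$
The ratio is about $15.5\,D$. Pixelwise coding thus needs an unboundedly larger signal-to-noise ratio than the classical bound indicates.

The result supports the use of binary planes in [4]. In our regime, allowing all inputs in $[-1,1]$ brings no asymptotic gain over binary ones. The weakness of plain threshold division is that, in any small region of a smooth picture, almost all of its planes are constant. Folding makes them respond everywhere. For all but a fraction $1/D$ of the planes, on average, the thresholds in our construction are spaced by about $3.146$ times the root-mean-square error of the restored image.

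Our statements are asymptotic, and they give no numerical prediction for the values $Q=3,4,8$ treated in [4]. We also assumed that the receiver knows the hyper-parameters. The optimal decomposition at a fixed, moderate $\kappa$ remains open.

## References

[1] S. Geman and D. Geman, IEEE Trans. Pattern Anal. Mach. Intell. **6**, 721 (1984).

[2] H. Nishimori and K. Y. M. Wong, Phys. Rev. E **60**, 132 (1999).

[3] J. Inoue and D. M. Carlucci, Phys. Rev. E **64**, 036121 (2001).

[4] T. Tadaki and J. Inoue, *Multi-state image restoration by transmission of bit-decomposed data*, arXiv:cond-mat/0104164.

[5] T. Berger, *Rate Distortion Theory* (Prentice-Hall, 1971).

[6] M. Gastpar and M. Vetterli, IEEE J. Sel. Areas Commun. **23**, 745 (2005).

[7] Y. Wang, P. Ishwar and V. Saligrama, arXiv:cs/0701196.

[8] P. T. Boufounos, IEEE Trans. Inf. Theory **58**, 1861 (2012).

[9] A. Kipnis and J. C. Duchi, IEEE Trans. Inf. Theory **68**, 6276 (2022).

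[10] T. T. Cai and H. Wei, *Distributed Gaussian mean estimation under communication constraints*, arXiv:2001.08877.

[11] Y. Miao, arXiv:2607.24358.

[12] I. Lau and J. Scarlett, arXiv:2609.08564.

[13] D. R. Lolck and R. Pagh, arXiv:2305.02816.

[14] V. Guruswami and H.-P. Wang, arXiv:2406.17669; R. Con, D. Fathollahi, R. Gabrys, M. Wootters and E. Yaakobi, arXiv:2406.17689.

[15] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction* (Cambridge University Press, 2010).

[16] J. Fröhlich, B. Simon and T. Spencer, Commun. Math. Phys. **50**, 79 (1976).

[17] C. M. Fortuin, P. W. Kasteleyn and J. Ginibre, Commun. Math. Phys. **22**, 89 (1971).

[18] A. Giuliani, J. L. Lebowitz and E. H. Lieb, arXiv:0905.3758.

[19] L. Bétermin, H. Knüpfer and F. Nolte, arXiv:1804.05743.

[20] S. Y. Efroimovich, Probl. Peredachi Inf. **15**(3), 24 (1979).

[21] E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade, arXiv:1902.08582.

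[22] A. J. Stam, Inf. Control **2**, 101 (1959); L. Gross, Amer. J. Math. **97**, 1061 (1975).

[23] A. Bonami, Ann. Inst. Fourier **20**(2), 335 (1970).

[24] H. P. Rosenthal, Israel J. Math. **8**, 273 (1970).
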